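\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{Solving Convex Chance-Constrained Problems in Polynomial Time\\
from a Nearly Linear Number of Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance-constrained problem is convex when its constraints are jointly convex in the decision and the uncertainty and the uncertainty is log-concave. Its sample approximations are not convex. We prove that such a problem can nevertheless be solved to global near-optimality, in polynomial time, from $\tO(n/(\alpha\eta^{3}))$ scenarios. Here $n$ is the number of decision variables, $\alpha$ is the risk level, and $\eta$ is the relative accuracy in the risk. The bound is independent of the number of constraints, the dimension of the uncertainty, and all Lipschitz and density constants. Its dependence on $n$ and $\alpha$ is optimal up to logarithms. For Gaussian uncertainty with unknown parameters it improves to $\tO(n/(\alpha\eta^{2}))$, the standard sample size of the mixed-integer approach. We also obtain a sample size nearly linear in $n$ for arbitrary constraint functions whose quantiles are convex and bounded.
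\end{abstract}

\section{Introduction}

We study the chance-constrained problem (CCP)
\begin{equation}\label{eq:ccp}
v(\alpha)=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad
\PP\big(c_j(x,\xi)\le 0,\ j=1,\dots,m\big)\ge 1-\alpha,
\end{equation}
where $X\subset\R^n$ and $f$ are convex and $\alpha$ is a small risk level. The random vector $\xi\in\R^s$ is available only through independent samples, called scenarios. We write
\[
C(x,\xi)=\max_j c_j(x,\xi),\qquad F(t;x)=\PP(C(x,\xi)\le t).
\]

By a theorem of Pr\'ekopa \cite{Prekopa}, problem \eqref{eq:ccp} is convex if the $c_j$ are jointly convex and $\xi$ is log-concave. This class contains linear systems with random right-hand sides, conic and matrix inequalities with additive noise, and the requirement that a two-stage linear program with a random right-hand side have feasible recourse. In the last two cases the number of scalar linear inequalities can be exponential or infinite.

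This convexity belongs to the distribution, and it disappears when the distribution is replaced by a sample. Pe\~na-Ordieres, Luedtke, and W\"achter \cite{PLW} observed that the empirical version of a convex chance constraint has many inward kinks, which trap local solvers. They proposed to work with a smoothed sample quantile instead, and reported very good solutions from small samples. Their convergence theorem, however, concerns global minimizers of a nonconvex approximation, while their solvers find local ones.

This leaves a basic question. When the true problem is convex, can a smoothing method find its global optimum efficiently from a small sample? We look for a point $\hat x\in X$ with
\begin{equation}\label{eq:goal}
F(0;\hat x)\ge 1-\alpha,\qquad f(\hat x)\le v\big((1-\eta)\alpha\big)+\varepsilon\osc f,
\end{equation}
where $\osc f=\max_X f-\min_X f$. Such a point is feasible for the true problem and competes with the optimum at a slightly smaller risk.

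\subsection{Literature Review}

The scenario approach enforces every sampled constraint. It is a convex program and gives a feasible point from $O(n/\alpha)$ scenarios, whatever $m$ and $s$ are \cite{CalCam,CamGar08}. It does not give the second inequality in \eqref{eq:goal}, and neither do conservative convex approximations \cite{NemSha}. If an optimally chosen fraction of the scenarios is discarded, then \eqref{eq:goal} holds with $\tO(n/(\alpha\eta^2))$ scenarios \cite{CamGar11}; see also \cite{LueAhm}. (The notation $\tO$ hides logarithmic factors.) This sample average approximation is a mixed-integer program, and it is NP-hard even for random right-hand sides \cite{LAN}.

Smoothing, quantile, and difference-of-convex methods avoid integer variables \cite{KanLue,LJJ,LuoLar,PLW}, but their algorithmic guarantees concern stationary points. Global convergence of stochastic approximation was proved by Norkin \cite{Norkin} for a smoothed version of Pr\'ekopa's class, and by Bardakci, Lagoa, and Shanbhag \cite{BLS} for a linear constraint with a known distribution. Norkin's work is the closest predecessor of ours. Rates of this type depend polynomially on the diameter of $X$ and on the size of the stochastic gradients, so they deteriorate when the problem is badly scaled.

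Polynomial time can be obtained by feeding Monte Carlo estimates of the probability to a random walk, as first done by Kannan, Mount, and Tayur \cite{KMT}. The general method of \cite{BLNR} needs function values accurate to $1/n$ times the final tolerance, so a single estimate takes on the order of $n^2$ scenarios. A quadratic number of samples is also necessary in convex optimization with one noisy function value per sample \cite{Shamir}. Two values per sample give a linear bound when the sample functions are Lipschitz \cite{DJWW}, which indicator functions are not. We know of no earlier polynomial-time method that attains \eqref{eq:goal} on Pr\'ekopa's class with a sample size that is subquadratic in $n$ and free of $m$, $s$, and Lipschitz constants.

Several of our tools are borrowed. Exponential weights on a convex body, smoothing over spheres, and smoothing in a local norm come from bandit optimization \cite{AHR,BEL,FKM}. Cutting through an estimated centroid follows \cite{BerVem}. A recent inequality of Bizeul and Klartag \cite{BizKla} is essential, since it lets us smooth at the scale of a covariance matrix while losing only logarithms of $n$.

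\subsection{Our Approach}

Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm that attains \eqref{eq:goal} on Pr\'ekopa's class with
\[
\tO\Big(\frac{n}{\alpha\eta^{3}}\Big)\ \text{scenarios in general, and}\quad
\tO\Big(\frac{n}{\alpha\eta^{2}}\Big)\ \text{scenarios if $\xi$ is Gaussian.}
\]
The general bound also covers heavy-tailed laws such as the multivariate Student distribution. The tolerance $\varepsilon$ and the conditioning enter only through logarithms, $m$ and $s$ do not enter at all, and no feasible starting point is needed. For fixed $\eta$, global near-optimality therefore costs about as many scenarios as the scenario approach spends on feasibility alone.

We keep two ideas from \cite{PLW}: the indicator function is smoothed, and a sample quantile is used to avoid the region where the probability function is flat. Instead of choosing one smoothing parameter, we maintain a log-concave distribution of candidate solutions and smooth in proportion to its covariance. A scenario updates this distribution through a linear term, which estimates the gradient of the risk, and a small convex penalty. The bias and the variance of the gradient estimate are both governed by the probability that a scenario's boundary passes close to the current point. On that same event, the penalty removes enough mass from the distribution to pay for both. Joint convexity shows that the penalty does little harm to the optimal solution.

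Section~\ref{sec:approx} constructs the two terms, Section~\ref{sec:alg} states the algorithm, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:quant} treats arbitrary constraint functions with convex quantiles. Section~\ref{sec:lower} gives a complementary lower bound of order $n/(\alpha\eta^2)$.

\section{Reformulation and approximation of the CCP}\label{sec:approx}

We work in the real-number model, with $n\ge2$, $\alpha\in(0,1/10]$, and $\eta,\varepsilon,\delta\in(0,1)$. Here $\delta$ is the allowed probability of failure.

\begin{assumption}\label{as:X}
The set $X$ is compact, convex, and given by a membership oracle. It satisfies $B(x_0,r)\subseteq X\subseteq B(x_0,R)$ for known $x_0,r,R$.
\end{assumption}

\begin{assumption}\label{as:convex}
The functions $f:\R^n\to\R$ and $C:\R^n\times\R^s\to\R$ are convex, and their values and subgradients in $x$ can be evaluated. For closed convex sets $\Xi_0,\Xi_1$ of positive probability and $\tau\in[0,1]$,
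\begin{equation}\label{eq:borell}
\frac1{\PP(\xi\in(1-\tau)\Xi_0+\tau\Xi_1)}\le\frac{1-\tau}{\PP(\xi\in\Xi_0)}+\frac{\tau}{\PP(\xi\in\Xi_1)}.
\end{equation}
\end{assumption}

Inequality \eqref{eq:borell} holds for all log-concave laws, and for Student laws with at least one degree of freedom \cite{Borell75,Prekopa}.

\begin{assumption}\label{as:reg}
The law of $C(x,\xi)$ has no atoms, for every $x\in X$. Moreover, $F(0;\cdot)\ge1/2$ on some ball $B(x_1,r)\subseteq X$, whose center is unknown.
\end{assumption}

The first condition is the standing assumption of \cite{PLW}. The second holds for some $r$ whenever the feasible region has an interior point.

Constants in $O(\cdot)$ are absolute. We fix a sufficiently large absolute constant $L_0$ and put
\[
L=\Big\lceil\max\Big\{L_0,\ \log\frac{4nR}{r\alpha\eta\varepsilon\delta}\Big\}\Big\rceil .
\]
Throughout, $\sigma\in(0,1)$ is the smoothing parameter and $\theta$ is uniform on the unit sphere.

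We use three facts about a log-concave random vector $Y\in\R^n$ with mean zero and identity covariance.
\begin{enumerate}
\item[(F1)] For a unit vector $\nu$, the density of $\nu^TY$ is at most $1$, $\PP(\nu^TY\ge0)\ge1/e$, and $\PP(|\nu^TY|>u)\le e^{1-u}$ \cite[Section 5]{LV07}.
\item[(F2)] Every $1$-Lipschitz function of $Y$ has variance $O(\log n)$ \cite{Klartag}.
\item[(F3)] If $\rho:\R^n\to[0,\infty)$ is convex and positively homogeneous and $G$ is standard Gaussian, then $\E\rho(G)\le O(\log n)\,\E\rho(Y)$ \cite[Theorem 1.5 and Corollary 1.6]{BizKla}.
\end{enumerate}

Let $\mu$ be a log-concave distribution on $X$, let $U\sim\mu$, and let $\zeta\le1/100$. A \emph{frame} for $\mu$ is a point $x\in X$ and an invertible matrix $A$ such that $Z=A^{-1}(U-x)$ satisfies
\[
\|\E Z\|\le\zeta,\qquad I\preceq\Cov Z\preceq2I .
\]
We call $z=A^{-1}(u-x)$ the local coordinates of a point $u$. The gauge of a closed convex set $K\ni0$ is $\rho(z)=\inf\{u>0:z/u\in K\}$.

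\begin{lemma}\label{lem:frame}
In any frame the following hold.
\begin{enumerate}
\item[(a)] $\PP(\nu^TZ>1/4)>1/10$ for every unit vector $\nu$.
\item[(b)] $\E e^{b^TZ}\le1+\zeta\|b\|+\kappa\|b\|^2$ for $\|b\|\le1/2$, where $\kappa$ is an absolute constant.
\item[(c)] If $K$ is closed and convex and $\PP(Z\in K)\ge9/10$, then $B(0,1/4)\subseteq K$ and $\PP(\sqrt n\,\theta/L^2\notin K)\le e^{-5L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1), the probability in (a) is at least $1/e-1/4-\zeta>1/10$. Part (b) follows from $e^u\le1+u+u^2e^{|u|}$ and the tail bound in (F1).

In (c), if a point of $B(0,1/4)$ were outside $K$, a separating hyperplane would contradict (a). Hence the gauge $\rho$ of $K$ is $4$-Lipschitz. A median of $\rho(Z)$ is at most $1$, so $\E\rho(Z)=O(\sqrt L)$ by (F2). With $\Sigma=\Cov Z\succeq I$, Jensen's inequality and (F3) give
\[
\E\rho(G)\le\E\rho(\Sigma^{1/2}G)\le O(L)\,\E\rho(Z-\E Z)=O(L^{3/2}).
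\]
Gaussian concentration now yields $\PP(\rho(G)>L^2/2)\le e^{-L^4/512}$. Write $G=\|G\|\theta$ with independent factors. The Paley--Zygmund inequality gives $\PP(\|G\|\ge\sqrt n/2)\ge3/16$. Therefore $\PP(\rho(\sqrt n\,\theta)>L^2)\le\frac{16}3e^{-L^4/512}\le e^{-5L}$.
\end{proof}

For the rest of this section, fix a frame $(x,A)$ and a level $t\ge0$ such that
\[
p:=F(t;x)\ge0.85 .
\]
When $x$ is far from feasible, $t$ will be a sample quantile of $C(x,\xi)$. In local coordinates, a scenario defines the closed convex set $K=\{z:C(x+Az,\xi)\le t\}$. Put
\[
\varphi(z)=\PP(z\in K),\qquad d(z)=\PP(0\in K,\ z\notin K),\qquad w=\E\,d(\sigma\sqrt n\,\theta).
\]
Thus $\varphi(0)=p$, and $w$ is the probability of leaving $K$ by a random step of length $\sigma\sqrt n$. We call $y$ a \emph{target} if $\varphi(y)\ge1-\alpha$. A target satisfies $d(y)\le\alpha$.

\begin{lemma}\label{lem:concave}
The function $1/\varphi$ is convex, and the following hold.
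\begin{enumerate}
\item[(a)] If $y$ is a target and $u\ge1$, then $d(y/u)\le2d(y)/u$.
\item[(b)] If $0\le h\le\sigma\sqrt n$, then $\E|\varphi(h\theta)-p|\le\PP(\one_K(h\theta)\ne\one_K(0))\le6w$.
\item[(c)] If $\xi$ is Gaussian and $y$ is a target, then $\varphi(y/2)\ge\frac12(p+\varphi(y))+d(y)^2/(36\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $\Xi(z)=\{\xi:C(x+Az,\xi)\le t\}$ are closed and convex, and
\[
(1-\tau)\Xi(z)+\tau\Xi(z')\subseteq\Xi((1-\tau)z+\tau z').
\]
The same inclusion holds for the sets $\Xi(z)\cap\Xi(0)$. By \eqref{eq:borell}, both $1/\varphi$ and $1/(p-d)$ are convex, with $1/0=\infty$.

(a) Convexity of $1/(p-d)$ between $0$ and $y$ gives
\[
p-d(y/u)\ge p\Big(1+\frac{d(y)}{u(p-d(y))}\Big)^{-1}\ge p-\frac{p\,d(y)}{u(p-d(y))}\ge p-\frac{2d(y)}u .
\]

(b) We first show that $\varphi(z)-p\le4b$, where $b=d(-z)$. This is clear if $b\ge1/4$. Otherwise $\varphi(-z)\ge p-b\ge1/4$, and $2/p\le1/\varphi(z)+1/(p-b)$ rearranges to $\varphi(z)-p\le b\varphi(z)/(p-b)\le4b$. Consequently
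\[
\PP(\one_K(z)\ne\one_K(0))=2d(z)+\varphi(z)-p\le2d(z)+4d(-z).
\]
Since $K$ is convex, $d$ is nondecreasing along rays from the origin. Averaging over $z=h\theta$ proves (b).

(c) Let $\Xi_\cap$ and $\Xi_\cup$ be the intersection and the union of $\Xi(0)$ and $\Xi(y)$. Let $a$ and $a'$ be the probabilities of their complements. Then
\[
a+a'=2-p-\varphi(y),\qquad a'\le\alpha,\qquad a'+d(y)\le a=1-p+d(y)\le1/4,
\]
and $\frac12(\Xi_\cap+\Xi_\cup)\subseteq\frac12(\Xi(0)+\Xi(y))\subseteq\Xi(y/2)$.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Ehrhard's inequality \cite{Borell03} states that $\Xi\mapsto\Phi^{-1}(\PP(\xi\in\Xi))$ is concave under Minkowski combinations of Borel sets. Also, $\bar\Phi^{1/2}$ is convex where $\bar\Phi\le1/4$. Indeed, its second derivative is nonnegative when $u\bar\Phi(u)/\Phi'(u)\ge1/2$. This ratio equals $\int_0^\infty e^{-\tau-\tau^2/(2u^2)}d\tau$, so it increases with $u>0$, and it exceeds $0.52$ at $u=\Phi^{-1}(3/4)$. Hence
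\[
1-\varphi(y/2)\le\bar\Phi\Big(\frac{\bar\Phi^{-1}(a)+\bar\Phi^{-1}(a')}2\Big)\le\Big(\frac{\sqrt a+\sqrt{a'}}2\Big)^2=\frac{a+a'}2-\frac{(\sqrt a-\sqrt{a'})^2}4 .
\]
Finally, $\sqrt a-\sqrt{a'}\ge\sqrt{\alpha+d(y)}-\sqrt\alpha\ge d(y)/(3\sqrt\alpha)$.
\end{proof}

\subsection{Smooth approximation of the gradient}

Let $h_1=\sigma\sqrt n$ and $h_0=h_1/e$. Draw a step length $h$ with density $1/h$ on $[h_0,h_1]$. Independently, draw a uniformly random orthonormal basis $\theta_1,\dots,\theta_n$. From one scenario we form the vector of finite differences
\begin{equation}\label{eq:g}
g=\frac1h\sum_{i=1}^n\big(\one_K(0)-\one_K(h\theta_i)\big)\theta_i .
\end{equation}
The random step length gives the following identity, which requires no smoothness.

\begin{lemma}\label{lem:identity}
Given $h$, let $Y$ be uniform on $B(0,h)$. Let $\phi:\R^n\to\R$ be bounded and measurable, and let $\bar\phi_i$ be its average over $B(0,h_i)$. For every $y\in\R^n$,
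\[
\frac{d}{d\tau}\E\,\phi((1-\tau)Y+\tau y)\Big|_{\tau=0}=\E\Big[\frac nh\,\phi(h\theta)\,\theta^Ty\Big]+\bar\phi_0-\bar\phi_1 .
\]
\end{lemma}

\begin{proof}
Let $\omega_n$ be the volume of the unit ball. The density of $Y$ is
\[
\pi(z)=\frac1{n\omega_n}\big(\max\{\|z\|,h_0\}^{-n}-h_1^{-n}\big)_+ ,
\]
which is Lipschitz and compactly supported. The expectation on the left equals $(1-\tau)^{-n}\int\phi(z)\pi\big(\frac{z-\tau y}{1-\tau}\big)dz$. By dominated convergence, its derivative at $0$ is
\[
\int\phi(z)\big(n\pi(z)+\nabla\pi(z)^Tz\big)dz-\int\phi(z)\nabla\pi(z)^Ty\,dz .
\]
We have $\nabla\pi(z)=-z/(\omega_n\|z\|^{n+2})$ for $h_0<\|z\|<h_1$, and $\nabla\pi=0$ almost everywhere else. Thus $n\pi+\nabla\pi^Tz$ is the uniform density on $B(0,h_0)$ minus the uniform density on $B(0,h_1)$. Polar coordinates turn the remaining term into the stated expectation.
\end{proof}

Define the increasing function $\chi(a)=\max\{2a,a/2\}$.

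\begin{proposition}\label{prop:grad}
We have $\|g\|\le e/\sigma$ and $\E\|g\|^2\le45w/\sigma^2$. For every target $y$,
\[
\E\,g^Ty\le\chi(p-\varphi(y))+60w .
\]
If $\xi$ is Gaussian, then $d(y)^2/(36\alpha)$ may be subtracted from the right-hand side.
\end{proposition}

\begin{proof}
The quantity $h^2\|g\|^2$ counts the indices $i$ with $\one_K(h\theta_i)\ne\one_K(0)$. The two norm bounds follow from $h\ge h_0$, Lemma~\ref{lem:concave}(b), and $6e^2<45$.

Let $y'$ satisfy $\varphi(y')\ge0.85$, and put $J(a)=a(1-a/\varphi(y'))$. This function is $3$-Lipschitz on $[0,1]$. Convexity of $1/\varphi$ gives, for all $z$ and $0<\tau<1$,
\[
\varphi((1-\tau)z+\tau y')\ge\frac{\varphi(z)}{1-\tau+\tau\varphi(z)/\varphi(y')}\ge\varphi(z)+\tau J(\varphi(z)).
\]
Since $\E g=-\E[(n/h)\varphi(h\theta)\theta]$, Lemma~\ref{lem:identity} implies
\[
-\E\,g^Ty'+\bar\varphi_0-\bar\varphi_1\ge\E J(\varphi(Y)).
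\]
By Lemma~\ref{lem:concave}(b), $|\bar\varphi_i-p|\le6w$ and $\E J(\varphi(Y))\ge J(p)-18w$. Therefore
\[
\E\,g^Ty'\le\frac p{\varphi(y')}\big(p-\varphi(y')\big)+30w,\qquad\text{where }\ \frac12\le\frac p{\varphi(y')}\le2 .
\]
In general, take $y'=y$. In the Gaussian case, take $y'=y/2$, multiply by $2$, and use Lemma~\ref{lem:concave}(c).
\end{proof}

\subsection{A convex penalty}

Both error terms in Proposition~\ref{prop:grad} are proportional to $w$, which need not be small. We now construct a penalty that compensates for them. Assume $\sigma\le L^{-5}$.

If $0\notin K$, set $\psi=0$. If $0\in K$, define a set $K^+\supseteq K$ as follows.
\begin{itemize}
\item If $K$ contains all $2n$ points $\pm\sigma e_i$, let $K^+=K$.
\item Otherwise, take a subgradient of $z\mapsto C(x+Az,\xi)$ at one of these points outside $K$. It is nonzero because $0\in K$. Normalize it to a unit vector $\nu$, and let $K^+=\{z:\nu^Tz\le\sigma\}$.
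\end{itemize}
In both cases the gauge $\rho$ of $K^+$ satisfies $\rho(z)\le\sqrt n\|z\|/\sigma$. We set
\begin{equation}\label{eq:psi}
\psi(z)=\sigma^3L^3\,(\rho(z)-1)_+ .
\end{equation}
Call the scenario \emph{tight} if $0\in K$ and $\PP_Z\big(\rho(Z)>1/(\sigma L^2)\big)\ge1/10$. The subscript indicates that only $Z$ is random. Tightness is used in the analysis and is never tested.

\begin{proposition}\label{prop:tight}
We have $w\le\PP(\text{tight})+e^{-5L}$. For a tight scenario and every value of $g$,
\[
\E_Z\,e^{-\sigma^2g^TZ-\psi(Z)}\le\E_Z\,e^{-\sigma^2g^TZ}-\sigma^2L/160 .
\]
\end{proposition}

\begin{proof}
Suppose that $0\in K$ and the scenario is not tight. Then Lemma~\ref{lem:frame}(c) applies to $K^+/(\sigma L^2)$. So $K^+$ contains $B(0,\sigma L^2/4)$, which excludes the second case of the definition. Hence $K^+=K$, and the same lemma gives $\PP_\theta(\sigma\sqrt n\,\theta\notin K)\le e^{-5L}$. This proves the first claim.

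For a tight scenario, $\psi(Z)\ge\sigma^2L/2$ with probability at least $1/10$. On this event, $1-e^{-\psi(Z)}\ge\sigma^2L/4$. Since $\E_Z(\sigma^2g^TZ)^2\le3e^2\sigma^2$, we have $e^{-\sigma^2g^TZ}\ge1/2$ except with probability at most $1/20$. The two expectations therefore differ by at least $\frac1{20}\cdot\frac12\cdot\frac{\sigma^2L}4$.
\end{proof}

\section{Exponential-Weights Algorithm}\label{sec:alg}

We use the parameters
\[
\sigma=\begin{cases}\eta/L^5&\text{in general},\\ \sqrt\eta/L^5&\text{if $\xi$ is known to be Gaussian},\end{cases}
\qquad\zeta=\frac{\sigma\eta\alpha}L,\qquad T=\Big\lceil\frac{nL^2}{\sigma^2\eta\alpha}\Big\rceil\le e^{4L}.
\]

\begin{algorithm}\label{alg}
Let $\mu_1$ be uniform on $X$. For $k=1,\dots,T$, do the following, always with fresh scenarios.
\begin{enumerate}
\item Compute a frame $(x,A)$ for $\mu_k$.
\item Draw $L^2$ scenarios. Let $\hat t$ be the empirical $7/8$-quantile of $C(x,\xi)$, and set $t=\max\{0,\hat t\}$.
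\item Perform one of the following steps, each with probability $1/2$.
\begin{itemize}
\item \emph{Scenario step.} Draw one scenario and set $\ell(z)=\sigma^2g^Tz+\psi(z)$, using \eqref{eq:g} and \eqref{eq:psi}.
\item \emph{Test step.} Draw $W$ uniformly from $(0,1)$, and draw
\[
M=\min\big\{\lceil1/W\rceil,\ \lceil16L^2/(\alpha\eta^2)\rceil\big\}
\]
scenarios. \emph{Accept} $x$ if at most $\alpha M-L\sqrt{\alpha M}$ of them have $C(x,\xi)>0$. If $x$ is accepted and the subgradient $f'(x)$ is nonzero, set $\ell(z)=(\nu^Tz)_+$ with $\nu=A^Tf'(x)/\|A^Tf'(x)\|$. Otherwise set $\ell=0$.
\end{itemize}
\item Set $\mu_{k+1}(du)\propto\exp\{-\ell(A^{-1}(u-x))\}\,\mu_k(du)$.
\end{enumerate}
\end{algorithm}

Each $\ell$ is convex, so each $\mu_k$ is log-concave. Step 1 uses no scenarios, and the next lemma shows that it is tractable.

\begin{lemma}\label{lem:time}
Suppose the pairs computed before iteration $k$ are frames. For any $\delta'>0$, a frame for $\mu_k$ can be computed with probability at least $1-\delta'$, using a number of operations and oracle calls polynomial in $n$, $T$, $L$, $1/\zeta$, and $1/\delta'$.
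\end{lemma}

\begin{proof}
We first bound the size of the losses. Every $\ell$ satisfies $|\ell(z)|\le\sqrt n\|z\|$, so $\E_Ze^{-\ell}\ge e^{-2n}$ by Jensen's inequality. Lemma~\ref{lem:frame}(b) gives $\E_Ze^{-2\ell}\le4$.

Fix a direction, and let $s_i$ be the standard deviation of $\mu_i$ in that direction. Some slab of width $4s_{i+1}$ has $\mu_{i+1}$-measure at least $3/4$. By (F1), its $\mu_i$-measure is at most $4s_{i+1}/s_i$. The Cauchy--Schwarz inequality gives $3/4\le2e^{2n}(4s_{i+1}/s_i)^{1/2}$, so $s_{i+1}\ge e^{-6n}s_i$. Also $s_1\ge r/(n+1)$, because a convex body with identity covariance lies in a ball of radius $n+1$ \cite{KLS}. These estimates bound $\|A^{-1}\|$ in every earlier iteration. Hence, in the original coordinates, the $i$th loss is an affine function $a_i$ plus a convex function $\psi_i\ge0$, both bounded on $X$ by a known number $H\ge e^{nT}$ with $\log H=O(nT+L)$.

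Consider the density proportional to $\exp\{-\sum_{i<k}(a_i(u)+\tau_i)\}$ on the convex body
\[
\{(u,\tau):u\in X,\ \psi_i(u)\le\tau_i\le2H\text{ for }i<k\}.
\]
Its $u$-marginal is within total variation distance $Te^{-H}$ of $\mu_k$, and $H$ may be enlarged to make this negligible. The body contains $B(x_0,r)\times[H,2H]^{k-1}$. Membership can be decided exactly, since for $a\ge0$ the inequality $(\rho(z)-1)_+\le a$ means $z/(1+a)\in K^+$.

A log-linear density on such a body can be sampled in time polynomial in the dimension, the inverse total variation error, the logarithm of the ratio of the outer and inner radii, and the logarithm of the range of the exponent \cite{KalVem,LV06}. By the moment bounds from (F1) and Chebyshev's inequality, polynomially many independent draws estimate the mean and covariance of $\mu_k$ to the required relative accuracy. Take $x$ to be their average and $AA^T$ to be $3/4$ times their empirical covariance.
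\end{proof}

We use $\delta'=1/(LT)$ in Algorithm~\ref{alg}.

\section{Convergence and feasibility of the algorithm}\label{sec:conv}

\subsection{Progress in one iteration}

Suppose that \eqref{eq:ccp} is feasible at risk level $(1-\eta)\alpha$. Since $F(0;\cdot)$ is upper semicontinuous, there is an optimal solution $x^*$ at that level. Put
\[
\bar v=v((1-\eta)\alpha)+\varepsilon\osc f,\qquad\omega=\varepsilon\eta\alpha/4 .
\]
Let $D\subseteq X$ be the convex hull of the $2n$ points $(1-\omega)x^*+\omega(x_1\pm re_i)$. As in Lemma~\ref{lem:concave}, $1/F(0;\cdot)$ is convex, so it is at most $1/F(0;x^*)+\omega$ on $D$. Thus, for all $u\in D$ and $t\ge0$,
\begin{equation}\label{eq:D}
F(t;u)\ge1-\alpha+\tfrac34\eta\alpha,\qquad f(u)\le\bar v .
\end{equation}
Let $\mu^*$ be uniform on $D$. As $D$ contains a ball of radius $\omega r/\sqrt n$, the Kullback--Leibler divergence satisfies $\KL(\mu^*\|\mu_1)\le nL$. Step 4 changes it by
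\begin{equation}\label{eq:KL}
\KL(\mu^*\|\mu_{k+1})-\KL(\mu^*\|\mu_k)=\E_{\mu^*}\ell+\log\E_Z\,e^{-\ell(Z)},
\end{equation}
where points of $D$ are written in local coordinates.

We stop the analysis the first time one of the following events occurs.
\begin{enumerate}
\item[(S)] A test accepts a point $x$ with $f(x)\le\bar v$.
\item[(E1)] The pair $(x,A)$ is not a frame.
\item[(E2)] $F(\hat t;x)\notin[0.85,0.9]$.
\item[(E3)] In a scenario step, $0\in K$ and $\rho>e^{6L}$ at some vertex of $D$.
\end{enumerate}
In a given iteration, (E2) has probability at most $2e^{-L^2/800}\le e^{-5L}$, by the Dvoretzky--Kiefer--Wolfowitz inequality and the absence of atoms. If (E1) and (E2) do not occur, then $p\ge0.85$, and $p>0.9$ implies $t=0$. All points of $D$ are then targets, so by Lemma~\ref{lem:concave}(a) the probability of (E3) is at most $4n\alpha e^{-6L}\le e^{-5L}$.

Let $\Psi_k=1+\KL(\mu^*\|\mu_k)$ if none of the four events has occurred before iteration $k$, and let $\Psi_k=0$ otherwise.

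\begin{proposition}\label{prop:drift}
Conditionally on the past, $\E[\Psi_{k+1}-\Psi_k]\le-\sigma^2\eta\alpha/32$ whenever $\Psi_k>0$.
\end{proposition}

\begin{proof}
If (E1) or (E2) occurs, then $\Psi$ falls by at least $1$. So condition on a frame and a level for which neither occurs, and put $\Delta=p-(1-\alpha)\le\alpha$.

\emph{Scenario step.} Let $\tilde\psi=0$ if (E3) occurs and $\tilde\psi=\psi$ otherwise. The change of $\Psi$ is at most the right-hand side of \eqref{eq:KL} for the loss $\tilde\ell(z)=\sigma^2g^Tz+\tilde\psi(z)$. This remains true on (E3), because then $\Psi_{k+1}=0$ and divergences are nonnegative.

Let $y\in D$. If $0\in K$ and (E3) does not occur, then $\rho(y)\le e^{6L}$ by convexity. Moreover, $\rho(y)>u$ implies $y/u\notin K$. Lemma~\ref{lem:concave}(a) therefore gives
\[
\E\tilde\psi(y)\le\sigma^3L^3\int_1^{e^{6L}}\frac{2d(y)}u\,du=\sigma^2\cdot12\sigma L^4d(y).
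\]
In the general case, $12\sigma L^4d(y)\le12\eta\alpha/L$. In the Gaussian case,
\[
12\sigma L^4d(y)=\frac{12\sqrt\eta\,d(y)}L\le\frac{d(y)^2}{36\alpha}+\frac{1296\,\eta\alpha}{L^2}.
\]
In both cases, Proposition~\ref{prop:grad} and \eqref{eq:D} yield
\begin{equation}\label{eq:cost}
\E\tilde\ell(y)\le\sigma^2\Big[\chi\big(\Delta-\tfrac34\eta\alpha\big)+60w+O(\eta\alpha/L)\Big].
\end{equation}
For the second term of \eqref{eq:KL}, we use $\log a\le a-1$, Lemma~\ref{lem:frame}(b), and Propositions~\ref{prop:grad} and~\ref{prop:tight}:
\begin{equation}\label{eq:gain}
\E\log\E_Ze^{-\tilde\ell(Z)}\le\sigma^2\Big[\frac{e\eta\alpha}L+45\kappa w-\frac L{160}\big(\PP(\text{tight})-e^{-5L}\big)\Big].
\end{equation}
Now $w\le\PP(\text{tight})+e^{-5L}$ and $L/160\ge60+45\kappa$. When \eqref{eq:cost} is averaged over $D$ and added to \eqref{eq:gain}, the last term cancels all terms in $w$, up to $O(Le^{-5L})$. The expected change of $\Psi$ in a scenario step is thus at most
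\begin{equation}\label{eq:scen}
\sigma^2\Big[\chi\big(\Delta-\tfrac34\eta\alpha\big)+\frac{\eta\alpha}{16}\Big].
\end{equation}

\emph{Test step.} If $x$ is rejected, $\Psi$ is unchanged. If (S) occurs, $\Psi$ falls by at least $1$. If $x$ is accepted and $f(x)>\bar v$, then \eqref{eq:D} shows that $f'(x)\ne0$ and that $\ell$ vanishes on $D$. By Lemma~\ref{lem:frame}(a), $\Psi$ then falls by at least $(1-e^{-1/4})/10>1/50$.

\emph{Combining the steps.} If $\Delta\le\eta\alpha/2$, then \eqref{eq:scen} is at most $-\sigma^2\eta\alpha/16$. A test never increases $\Psi$, so the claim follows.

If $\Delta>\eta\alpha/2$, then \eqref{eq:scen} is at most $3\sigma^2\Delta$. In this case $p>0.9$, so $t=0$ and $x$ has risk $\alpha-\Delta$. The number $M_0=4L^2\alpha/\Delta^2$ lies between $1$ and $16L^2/(\alpha\eta^2)$, so $\PP(M\ge M_0)\ge1/M_0$. When $M\ge M_0$, the number of violations has mean at most $\alpha M-2L\sqrt{\alpha M}$ and variance at most $\alpha M$. By Chebyshev's inequality, $x$ is then accepted with probability at least $1/2$. The expected change of $\Psi$ in a test step is therefore at most
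\[
-\frac1{100M_0}\le-\frac{\eta\Delta}{800L^2}\le-5\sigma^2\Delta,
\]
since $\sigma^2\le\eta/L^{10}$. The average over the two steps is at most $-\sigma^2\Delta\le-\sigma^2\eta\alpha/2$.
\end{proof}

\subsection{Finite sample feasibility and optimality}

The complete method makes $\lceil\log_2(2/\delta)\rceil\le2L$ independent runs of Algorithm~\ref{alg}. A run is cut off if it would use more than $20L^2T$ scenarios or exceed the time bound of Lemma~\ref{lem:time}. The method returns the accepted point with the smallest objective value, if there is one.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:X}--\ref{as:reg} hold. The method uses
\[
N=O\Big(\frac{nL^{15}}{\alpha\eta^3}\Big)\ \text{scenarios in general, and}\quad N=O\Big(\frac{nL^{15}}{\alpha\eta^2}\Big)\ \text{if $\xi$ is Gaussian.}
\]
Its number of operations and oracle calls is polynomial in $n$, $1/\alpha$, $1/\eta$, and $L$. With probability at least $1-\delta$, both of the following hold.
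\begin{enumerate}
\item[(i)] Any returned point is feasible for \eqref{eq:ccp}.
\item[(ii)] If \eqref{eq:ccp} is feasible at risk level $(1-\eta)\alpha$, a point satisfying \eqref{eq:goal} is returned.
\end{enumerate}
\end{theorem}

\begin{proof}
At most $40L^3T$ scenarios are used, and the time bound follows from Lemma~\ref{lem:time}. By Chernoff's bound, a test accepts an infeasible point with probability at most $e^{-L^2/2}$. Hence (i) fails with probability at most $2LTe^{-L^2/2}\le\delta/2$.

For (ii), it remains to show that (S) occurs in a given run with probability at least $1/2$. First ignore the cutoff. Summing Proposition~\ref{prop:drift} over $k$ and using $\Psi_{T+1}\ge0$ gives
\[
\PP(\Psi_{T+1}>0)\le\frac{32(1+nL)}{\sigma^2\eta\alpha T}\le\frac{64}L .
\]
The analysis stops at one of (E1)--(E3) with probability at most $1/L+2Te^{-5L}\le2/L$. The time cutoff cannot act before (E1) occurs. Finally, $\E M\le2+\log\lceil16L^2/(\alpha\eta^2)\rceil=O(L)$, so a run uses at most $2L^2T$ scenarios in expectation. The scenario cutoff therefore acts with probability at most $1/10$. These three probabilities add up to less than $1/2$.
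\end{proof}

\begin{remark}
The Gaussian bound requires no knowledge of the mean or the covariance, and $s$ may be far larger than $N$. The method sees a scenario only through the function $C(\cdot,\xi)$, so it is enough that some Gaussian representation exists. For instance, correlated lognormal demands are covered, because $e^{\xi_j}-a_j^Tx$ is jointly convex.
\end{remark}

\section{Problems with Convex Quantile Functions}\label{sec:quant}

Joint convexity fails when the uncertainty multiplies the decision. The quantile
\[
q_a(x)=\inf\{t:F(t;x)\ge1-a\},
\]
on which the formulation of \cite{PLW} is based, may still be convex. This is the case for $C(x,\xi)=\xi^Tx$ and $a<1/2$ when $\xi$ is log-concave and symmetric about some point \cite{LLS}. We now assume only that the quantiles are convex and bounded. The sample functions may be nonconvex or discontinuous. The price is that the error is measured against the range of the quantile on $X$, which we normalize to $[0,1]$.

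\begin{theorem}\label{thm:quant}
Suppose that Assumption~\ref{as:X} holds and that $C$ is Borel measurable and can be evaluated. Suppose that $q_a:X\to[0,1]$ is convex for every $a\in[(1-\eta)\alpha,\alpha]$. Using $O(nL^{11}/(\alpha\eta^2\varepsilon^4))$ scenarios, and time polynomial in this number, one can compute $\hat x\in X$ with
\[
\E\,q_\alpha(\hat x)\le\inf_X q_{(1-\eta)\alpha}+\varepsilon .
\]
\end{theorem}

\begin{proof}
Take a batch of $M=\lceil L^2/(\alpha\eta^2)\rceil$ scenarios, and put $j=\lceil(1-\alpha+\eta\alpha/2)M\rceil$. For $u\in X$, let $\hat q(u)$ be the $j$th smallest sampled value of $C(u,\xi)$, clipped to $[0,1]$. For $u\notin X$, let $\hat q(u)=1$.

Before clipping, this order statistic has the law of $q_{1-\beta}(u)$, where $\beta$ is the $j$th smallest of $M$ uniform variables. By Bernstein's inequality, $1-\beta\in[(1-\eta)\alpha,\alpha]$ except with probability at most $2e^{-L^2/8}\le e^{-20L}$. Let $\bar q(u)$ be the mean of $q_{1-\beta}(u)$ conditional on this event, and put $\bar q=1$ outside $X$. On $X$, the function $\bar q$ is convex and $q_\alpha\le\bar q\le q_{(1-\eta)\alpha}$. Everywhere, $|\E\hat q-\bar q|\le e^{-20L}$.

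Set $\sigma=\varepsilon/L^3$, $\lambda=\sigma^2\varepsilon/L$, $\zeta=\sigma\varepsilon/L$, and $T=\lceil nL^2/(\lambda\varepsilon)\rceil\le e^{5L}$. Run steps 1 and 4 of Algorithm~\ref{alg}, with a fresh batch in each iteration and
\[
\ell(z)=\lambda g^Tz,\qquad g=\frac1h\sum_{i=1}^n\hat q(x+hA\theta_i)\,\theta_i .
\]
Return the average $\hat x$ of the frame centers $x^1,\dots,x^T$. This takes $TM$ scenarios. The proof of Lemma~\ref{lem:time} applies, and we use it with $\delta'=\varepsilon/(LT)$. We may analyze the process in which each failed frame is replaced by an exact one, since this changes the expected result by at most $\varepsilon/L$.

Fix an iteration, and write $\phi(z)=\bar q(x+Az)$ and $X'=A^{-1}(X-x)$. By Lemma~\ref{lem:frame}(c), both points $\pm\sqrt n\,\theta/L^2$ lie in $X'$, except with probability at most $2e^{-5L}$. When they do, convexity gives $|\phi(a\theta)-\phi(0)|\le\sigma L^2=\varepsilon/L$ for $0\le a\le h_1$. For $y\in X'$ and every $z$,
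\[
\phi((1-\tau)z+\tau y)\le\phi(z)+\tau\big(\phi(y)-\phi(z)\big)\one_{X'}(z).
\]
Lemma~\ref{lem:identity} therefore yields
\[
\E\,g^Ty\le\phi(y)-\phi(0)+O(\varepsilon/L)+e^{-18L}\|y\| .
\]
Since $\|g\|\le e/\sigma$, Lemma~\ref{lem:frame}(b) gives $\log\E_Ze^{-\ell}\le O(\lambda\varepsilon/L)$.

Let $x^*$ minimize $\bar q$ over $X$ to within $\varepsilon/4$, and let $\mu^*$ be uniform on $(1-\varepsilon/4)x^*+(\varepsilon/4)X$. Put $\Lambda_k=\KL(\mu^*\|\mu_k)$, so that $\Lambda_1\le nL$. Convexity and Lemma~\ref{lem:frame}(b) give $\E_Ze^{\|Z\|/(2n)}\le\max_i\E_Ze^{|Z_i|/2}=O(1)$. By the Donsker--Varadhan inequality, $\E_{\mu^*}\|y\|=O(n(1+\Lambda_k))$. Now \eqref{eq:KL} gives
\[
\E\Lambda_{k+1}\le(1+\lambda e^{-16L})\,\E\Lambda_k+\lambda\Big(\inf_X\bar q+\frac\varepsilon2-\E\bar q(x^k)+O(\varepsilon/L)\Big).
\]
This recursion first shows that $\E\Lambda_k\le e^{8L}$ for $k\le T$. The term $\lambda e^{-16L}\E\Lambda_k$ can then be absorbed in $O(\lambda\varepsilon/L)$. Summing over $k$ and using convexity,
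\[
\E\,\bar q(\hat x)\le\inf_X\bar q+\frac\varepsilon2+\frac{nL}{\lambda T}+O(\varepsilon/L)\le\inf_X\bar q+\varepsilon .\qedhere
\]
\end{proof}

The proof uses only that $\hat q$ is bounded and has a nearly convex mean. It shows that any measurable random function $X\to[0,1]$ with a convex mean can be minimized to expected accuracy $\varepsilon$, in polynomial time, from $\tO(n/\varepsilon^4)$ samples.

\section{A lower bound on the sample size}\label{sec:lower}

To assess Theorem~\ref{thm:main}, we give a lower bound by Assouad's method. It allows unlimited computation and full observation of every scenario.

\begin{proposition}
Let $\varepsilon\le\eta\le1/64$, $X=[0,1]^n$, and $r=1/2$. Suppose that an algorithm uses $N$ scenarios and attains \eqref{eq:goal} with probability at least $0.9$ on every instance that satisfies Assumptions~\ref{as:X}--\ref{as:reg} and is feasible at level $(1-\eta)\alpha$. Then $N=\Omega(n/(\alpha\eta^2))$.
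\end{proposition}

\begin{proof}
We may assume that $n$ is even, by leaving one variable unused. Put $\beta=-\log(1-\alpha)$, $b=32\eta$, and $S=nM/(8\beta)$, where $M$ is a large integer. Draw independent uniform signs $s_1,s_3,\dots$, and set $s_{2i}=-s_{2i-1}$. Call each pair $(j,k)$, $j\le n$, $k\le M$, \emph{long}, independently with probability $(1+bs_j)/2$.

These choices fix an instance. The coordinates $\xi_{jk}$ are independent, uniform on $[0,S]$ for long pairs, and uniform on $[1,S]$ otherwise. The constraints are $x_j\le\xi_{jk}$, and $f(x)=-\bar x$, where $\bar x=\frac1n\sum_jx_j$. If $M_j$ pairs $(j,k)$ are long, then $F(0;x)=\prod_j(1-x_j/S)^{M_j}$.

Let $u(x)=\frac1n\sum_js_jx_j$. For large $M$, the law of large numbers gives, with probability at least $0.99$,
\[
\big|-\log F(0;x)-4\beta(\bar x+b\,u(x))\big|\le\eta\beta\qquad\text{for all }x\in X .
\]
On this event $F(0;\cdot)\ge1/2$ on $X$, and all assumptions hold. Consider the point with $x_j=(1-3\eta)/(2(1-b))$ when $s_j=-1$ and $x_j=0$ otherwise. It has $-\log F(0;x)\le(1-2\eta)\beta$, so it is feasible at level $(1-\eta)\alpha$. Hence any $x$ satisfying \eqref{eq:goal} has
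\[
4\bar x\ge1+b-9\eta,\qquad4(\bar x+b\,u(x))\le1+\eta,
\]
which forces $u(x)\le-1/8$. We may assume that the algorithm always returns some $\hat x\in X$, so $u(\hat x)\le1/2$. Therefore $\E u(\hat x)\le-0.89/8+0.11/2<-1/20$. It follows that, for some $j$, the laws of the data given $s_j=1$ and given $s_j=-1$ are at total variation distance at least $1/10$.

A sufficient statistic for the signs records, for each pair $(j,k)$, whether some observation of $\xi_{jk}$ is below $1$. Given the signs, these indicators are independent, with means $a(1+bs_j)/2$, where $a=1-(1-1/S)^N\le N/S$. Flipping one pair of signs changes the laws of $2M$ indicators. For each of them, the Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is at most $6b^2a$. Pinsker's inequality gives $1/50\le12Mb^2N/S=96\beta b^2N/n$. Since $\beta\le2\alpha$, the claim follows.
\end{proof}

\section{Summary}

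For jointly convex constraints and log-concave uncertainty, the loss of convexity caused by sampling is not an obstacle to efficient global optimization. A feasible and near-optimal solution can be computed in polynomial time from a number of scenarios that is optimal in $n$ and $\alpha$, up to logarithms, and independent of the size of the constraint system. A bound nearly linear in $n$ persists when only the quantile functions are convex and bounded.

Two limitations remain. For general log-concave laws, the upper and lower bounds differ by a factor $\tO(1/\eta)$, and we do not know whether polynomial-time methods must pay it. Also, the constants and logarithmic factors are large, so the algorithm settles a question of complexity and is not proposed as a practical solver.

\end{document}
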